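# Escaping from Saddles under $k$ Constraints Takes $k$ Times More Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many gradient queries are needed to find an approximate local minimum of a smooth high-dimensional function under $k$ linear inequality constraints. The HOUDINI algorithm of Avdiukhin and Yaroslavtsev finds a $\delta$-second-order stationary point in $\mathbb R^d$ with $\tilde O(d/\delta)$ gradients. We show that in high dimension the optimal number is $\tilde\Theta(k/\delta^{7/6})$, or $\tilde\Theta(k\varepsilon^{-7/4})$ in the usual parametrization. This is $k$ times the unconstrained rate. The lower bound holds for all randomized algorithms and uses only nonnegativity constraints.

## 1 Introduction

Without constraints, gradient methods escape from saddle points at a cost that is almost independent of the dimension. Inequality constraints make the problem NP-hard [MK87], but Avdiukhin and Yaroslavtsev [AY22] showed that it remains tractable when the constraints are few. Their algorithm rebuilds the whole Hessian at every step, at a cost of $d$ gradients. We ask how much of this cost is forced by the constraints.

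The feasible set is $S=\{x\in\mathbb R^d \mid Ax\le \mathbf b\}$ with $A\in\mathbb R^{k\times d}$. The algorithm knows $S$ and a point $x_0\in S$. A query at any $x\in\mathbb R^d$ returns $f(x)$ and $\nabla f(x)$ exactly. Computation between queries is free.

**Assumption 1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $f(x_0)-\inf_S f\le\Delta$.

**Definition 1.1 (Approximate SOSP [AY22]).** Let $r=(\delta/\rho)^{1/3}$. A point $x\in S$ is a *$\delta$-SOSP* if $f(y)\ge f(x)-\delta$ for all $y\in S$ with $\|y-x\|\le r$.

We write $\kappa=L/(\rho r)$ for the condition number at this scale. With $\varepsilon=(\delta^2\rho)^{1/3}$, the quantity $\sqrt\kappa\,\Delta/\delta$ equals the familiar unconstrained rate $\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}$.

### 1.1 Our Contribution

**Theorem 1.2.** Let $k$, $\kappa$ and $\Delta/\delta$ each exceed a fixed polylogarithm of their product, and let $d$ exceed a fixed polynomial of it. Then the randomized query complexity of finding a $\delta$-SOSP under $k$ linear inequality constraints is
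$$\tilde\Theta\Big(k\sqrt\kappa\,\frac{\Delta}{\delta}\Big)=\tilde\Theta\big(k\,\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}\big).$$

Thus the factor $d$ in the $\tilde O(d\Delta/\delta)$ bound of [AY22] can be replaced by $k\sqrt\kappa$, and in high dimension by nothing substantially smaller. The lower bound is the main contribution. It loses a large power of a logarithm, so it does not give the sharp dependence on $k$ when $k$ is itself polylogarithmic.

### 1.2 Related Work

**Unconstrained optimization.** Accelerated methods find second-order stationary points with $\tilde O(\varepsilon^{-7/4})$ gradients [JNJ18]. Building on the chain constructions of [CDHS20], Zhou [Z26] proved an $\Omega(\varepsilon^{-7/4})$ lower bound for finding first-order stationary points deterministically. Zhang et al. [ZW+26] extended it to randomized algorithms. Their work is the closest to ours. Like them, we leave an ill-conditioned quadratic visible throughout and unlock mildly curved terms one at a time. Their stages cost $\sqrt\kappa$ queries each, and ours must cost $k\sqrt\kappa$.

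**Constrained optimization.** Second-order methods that assume a solver for the quadratic subproblem appear in [MOJ18], and computational hardness is studied in [MK87, KPP26]. Hamaguchi, Marumo and Takeda [HMT26] show that deterministic algorithms need $\Omega(\varepsilon^{-2})$ gradients to reach first-order stationarity over a known polytope. Our bound concerns a different solution concept, allows randomization, and exceeds $\varepsilon^{-2}$ once $k\gg\varepsilon^{-1/4}$. We know of no published bound in which the number of constraints multiplies the accelerated rate.

**Relationship with other definitions of SOSP.** Our lower bound uses the fact that Definition 1.1 compares a point with all nearby feasible points. We make no claim about definitions that test curvature only along the active face.

**Sources of the techniques.** The self-similarity of Wishart matrices under adaptive queries was used for lower bounds in [BHSW20]. Planting a Boolean vector by a negative spike follows [BKW20]. Our simulator is in the spirit of indifferentiability [MRH04] and lifting theorems [GPW17]. Its analysis uses the classical method of deriving decay of correlations from a Poincaré inequality. The upper bound is a block version of the Krylov method for trust-region problems [CD18].

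### 1.3 Technical overview

**Quadratic case (Section 2).** We first construct a quadratic "puzzle" on the orthant whose solution takes about $k$ matrix–vector products to find. We then make each product cost about $\sqrt\kappa$ gradients.

The obstacle is that a Lipschitz Hessian cannot change quickly, so many consecutive puzzles must share one ill-conditioned matrix $H$. An algorithm can preprocess $H$, for example by sketching its inverse, and can work on many vectors at once. We handle all such strategies with a simulation lemma. We embed a rotation $M$ in $H$ so that $T$ products with $H$ can be simulated from $\tilde O(T/\sqrt\kappa)$ products with $M$. We then encode each puzzle using $M$, in such a way that earlier products with $M$ are useless.

**General case (Section 3).** We chain $\tilde\Omega(\Delta/\delta)$ encoded puzzles on the same constrained coordinates. Each solution unlocks the next puzzle, and every $\delta$-SOSP contains the last solution.

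**Notation.** The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides polylogarithmic factors in all parameters, including $d$. A *frame* is a matrix with orthonormal columns. Projections are orthogonal, and TV is total variation distance. We write $\mathcal C=\{\pm1/\sqrt k\}^k$. The construction uses $2k$ constraints, which affects only constants.

## 2 Quadratic Case

This section states three lemmas about matrix–vector products. They are proved in Appendix B.

The constraints serve to express membership in $\mathcal C$. For $x^+,x^-\in\mathbb R^k_{\ge0}$, put $x=x^+-x^-$ and
$$b=\|x^++x^--\mathbf 1/\sqrt k\|^2+\langle x^+,x^-\rangle .$$
Then $b=0$ when $x^\pm$ are the positive and negative parts of a point of $\mathcal C$. Conversely, $|x_i|=x_i^++x_i^--2\min(x_i^+,x_i^-)$, so Cauchy–Schwarz gives
$$\operatorname{dist}(x,\mathcal C)^2\le 5b. \tag{1}$$

A *puzzle* is a pair $(u,P)$ drawn as in the next lemma.

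**Lemma 2.1 (Puzzle).** There is a constant $\gamma>0$ with the following property. For large $k$ and $\eta\in(0,1/2)$, there is a random pair $(u,P)$, with $u$ uniform in $\mathcal C$ and $P$ a projection in $\mathbb R^k$, such that:

1. With probability $1-e^{-ck}$, we have $\|Pu\|\le\eta$, and every $u'\in\mathcal C$ with $\|Pu'\|\le\gamma$ is within $1/100$ of $\pm u$.
2. An algorithm making at most $ck/\log(1/\eta)$ products with $P$ outputs a unit vector $v$ with $|\langle v,u\rangle|\ge1/2$ with probability at most $e^{-ck}$.

The next lemma is our main tool. It gives a convex quadratic that enforces the relation $\xi_p=M\xi_0$ but reveals $M$ slowly.

**Lemma 2.2 (Simulation).** Let $\ell\ge C$ and $K\ge\ell^2$ be integers, and let $p=2\lceil10\log K\rceil$. For each $M\in SO(K)$ there is a random positive semidefinite form $h(\zeta)=\zeta^\top H\zeta$ in $O(p\ell K)$ variables, which include two blocks $\xi_0,\xi_p\in\mathbb R^K$, such that:

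1. With probability $1-e^{-cK}$, we have $\|H\|\le C\ell^2$ and $h(\zeta)\ge\frac cp\|\xi_p-M\xi_0\|^2$ for all $\zeta$, and every $\xi_0$ extends to a zero $\zeta$ of $h$ with $\|\zeta\|^2\le Cp\|\xi_0\|^2$.
2. There is a simulator that answers $T\le cK\ell/p$ products with $H$ while accessing $M$ only through $CpT/\ell$ products with $M$ or $M^\top$. For every $M$ and every adaptive querier, even one that knows $M$, the real and simulated transcripts are within $C/K$ in TV.

We factor $M$ into $p$ random rotations and hide each in the kernel of a Wishart matrix. A query leaks only an $O(1/\ell)$ fraction of a product with each factor. Once some direction has leaked too much, the simulator discloses it with a query to $M$. The remaining information about each factor is weak, and it washes out in the product of all $p$ factors.

For even $K$, an *encoding* of $P$ under $M$ is a pair $(B,D)$. Here $B$ is a uniform $K\times k$ frame, and $D$ is a uniform projection of rank $K/2$ subject to
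$$DMB=MBP .$$
In particular, $\|DMBx\|=\|Px\|$.

**Lemma 2.3 (Encoding).** Let $V_0,V$ be $K\times m$ frames with $m\ge1$, and let $M$ be Haar on $SO(K)$ conditioned on $MV_0=V$. Let $(B,D)$ encode an independent puzzle $(u,P)$. Suppose an algorithm receives $V_0,V,B,D$, makes at most $ck/\log(1/\eta)$ products with $M$ or $M^\top$, and outputs $T$ unit vectors. The probability that one of them satisfies $|\langle v,u\rangle|\ge1/2$ is at most
$$Te^{-ck}+CmkK^{-1/4}.$$

## 3 Main result

Theorem 1.2 combines the following two statements.

**Theorem 3.1 (Lower bound).** Let $Q=3+k\kappa\Delta/\delta$. Assume that $\min\{k,\kappa,\Delta/\delta\}\ge C\log^{21}Q$ and $d\ge Q^C$. Let $S=\{x\mid x_1,\dots,x_{2k}\ge0\}$ and $x_0=0$. Any randomized algorithm that finds a $\delta$-SOSP with probability at least $1/2$ for every $f$ satisfying Assumption 1 needs
$$\Omega\Big(\frac{k\sqrt\kappa\,\Delta}{\delta\log^{33}Q}\Big)$$
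queries in the worst case.

**Theorem 3.2 (Upper bound).** Let $\kappa\ge1$ and $\Delta\ge\delta$. Under Assumption 1 and any $k$ linear inequalities, a $\delta$-SOSP can be found with probability $0.9$ using $O\big((k+\log(2d\kappa\Delta/\delta))\sqrt\kappa\,\Delta/\delta\big)$ queries.

Theorem 3.2 is proved in Appendix C.2. The rest of this section proves Theorem 3.1.

### 3.1 The hard function

Let $K=2\lceil Q^{10}\rceil$, so that $p=\Theta(\log Q)$ in Lemma 2.2. The hypothesis lets us assume that $p$ is large, and $o(1)$ refers to $p\to\infty$. Set
$$\ell=\lfloor c\sqrt\kappa/p^{10}\rfloor,\qquad N=\lfloor c\Delta/(\delta p^{21})\rfloor,\qquad \mu=p^{-3},\qquad R=p^{11}.$$
Draw a Haar $M\in SO(K)$ and the form $h$. Independently given $M$, draw $N$ puzzles $(u_j,P_j)$ with $\eta=\sqrt\mu$, together with their encodings $(B_j,D_j)$.

The variables are $z=(x^+,x^-,\zeta)$ and registers $w_j,v_j\in\mathbb R^k$ for $j\le N$. The only constraints are $x^\pm\ge0$.

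Fix a smooth $\phi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $\phi'<0$ in between. Fix a smooth odd $\sigma$ with $0\le\sigma'\le1$ that is the identity on $[-2,2]$ and is constant on $[4,\infty)$. Put $\alpha_0=1$ and
$$g_j=\phi(10\|w_j-u_j\|)+\phi(10\|w_j+u_j\|),\qquad \alpha_j=\phi(10\|v_j-u_j\|),\qquad \beta_j=\phi(5\|v_j-u_j\|),$$
$$\chi_j=\alpha_{j-1}\,\phi\Big(4\sum_{i\ge j}\beta_i\Big),\qquad q_j=\|\xi_0-B_jx\|^2+\|D_j\xi_p\|^2+\mu\|x-w_j\|^2 .$$
Define
$$F=b+h(\zeta)+\mu\|\zeta\|^2+\sum_{j=1}^N\Big[\chi_jR^4\sigma\Big(\frac{q_j}{R^4}\Big)+\frac{\mu}{100}\|w_j\|^2+p^5\Big(\|v_j\|^2-2\big(2+\sigma(\langle u_j,v_j\rangle)\big)g_j\Big)\Big],$$
$$f_0(z,w,v)=F(z,\,w/R,\,v/R^2).$$
We always describe points by their coordinates as arguments of $F$.

When $\chi_j=1$, minimizing over $z$ solves puzzle $j$. The solution pulls $w_j$ to $\pm u_j$, which pulls $v_j$ to $u_j$, which switches to puzzle $j+1$. The two registers have different scales so that these forces outweigh the third derivative they create.

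**Lemma 3.3.** Suppose part 1 of Lemma 2.2 holds, and part 1 of Lemma 2.1 holds for all $N$ puzzles. Then $f_0$ satisfies Assumption 1 with $L_0=O(\ell^2)$, $\rho_0=C/R^2$ and $\Delta_0=O(Np^5)$. For $r_0=p^2$ and $\delta_0=\rho_0r_0^3$, every $\delta_0$-SOSP of $f_0$ has $\|v_N-u_N\|\le0.1$.

The proof is in Appendix C.1. The hypothesis holds with probability $1-o(1)$.

We have $L_0/(\rho_0r_0)=O(\ell^2p^{20})\le\kappa$ and $\Delta_0/\delta_0=O(Np^{21})\le\Delta/\delta$. Hence $f(y)=(\delta/\delta_0)f_0(r_0y/r)$ satisfies Assumption 1, and its $\delta$-SOSPs correspond to the $\delta_0$-SOSPs of $f_0$. We pad with unused coordinates to reach dimension $d$.

### 3.2 Proof of Theorem 3.1

Say that a point *hits* $u_j$ if $w_j$ or $v_j$ is within $0.4$ of $\pm u_j$. That register, once normalized, has inner product at least $1/2$ with $\pm u_j$. Near a point that does not hit $u_j$, the functions $g_j,\alpha_j,\beta_j$ vanish.

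Let $T=\lfloor Nk\ell/p^2\rfloor$, and count the output as a query. By Lemma 3.3, it suffices to show that $T$ queries hit $u_N$ with probability $o(1)$.

**Removing $H$.** A query can be answered from one product with $H$ and the data $(u_j,B_j,D_j)_{j\le N}$. Condition on $M$ and these data, and replace $H$ by the simulator. This changes probabilities by $O(1/K)$. The simulator makes at most $CNk/p\le Nt$ products with $M$ or $M^\top$, where $t=\lfloor ck/\log(1/\eta)\rfloor$.

**Enforcing the order.** Keep a counter $j$, initially $1$. When a query hits $u_j$, increase $j$ by one, and stop if $j=N+1$. Answer each query as though $g_i=\alpha_i=\beta_i=0$ for all $i\ge j$. Apart from the simulator, this uses only $u_i$ for $i<j$ and $(B_i,D_i)$ for $i\le j$.

These answers are correct unless, for some $i$, a query issued while the counter is below $i$ hits $u_i$. In the modified process such queries are independent of $u_i$. By Hoeffding's inequality, this exception has probability at most $4NTe^{-k/8}=o(1)$. It remains to bound the probability that the counter reaches $N+1$.

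**One stage.** When the counter reaches $j$, condition on the past and on $(u_i,P_i,MB_i)$ for $i<j$. Each $D_i$ depends on $M$ only through $MB_i$. So $M$ has been accessed through at most $2Nk$ adaptively chosen products. After revealing further products if needed, it is Haar conditioned on $MV_0=V$ for frames with $m=2Nk$ columns.

Puzzle $j$ and its encoding have not yet been used. Until $u_j$ is hit, the process sees only $(B_j,D_j)$ and further products with $M$ or $M^\top$. By Lemma 2.3, the probability that stage $j$ ends within $t$ such products is at most
$$2Te^{-ck}+CNk^2K^{-1/4}.$$

If all $N$ stages end, one of them uses at most $t$ products. Since $NT\le Q^2$, $Nk\le Q$ and $K\ge Q^{10}$, a union bound over the stages gives probability $o(1)$. Finally, $T=\Omega(k\sqrt\kappa\,\Delta/(\delta p^{33}))$. ∎

## 4 Conclusion

In high dimension, $k$ inequality constraints multiply the gradient complexity of escaping from saddles by $k$, up to logarithmic factors. Our instances have polynomially large dimension, and we do not determine the complexity when $d$ is small relative to $k$, $\kappa$ and $\Delta/\delta$. It would also be interesting to remove the logarithmic losses, which would make the bound sharp for $k=O(\log d)$.

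## A Standard Facts

**Fact A.1 (Gaussian matrices [V12, HMT11]).** Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$.

- Its singular values lie in $\sqrt a\pm(\sqrt b+t)$ with probability $1-2e^{-t^2/2}$.
- For fixed $X$, we have $\|XG\|\le\|X\|_F+(\sqrt b+t)\|X\|$ with probability $1-e^{-t^2/2}$.
- If $a-b\ge4$, then $\|G^+\|_F\le C\sqrt{b/(a-b)}$ and $\|G^+\|\le C\sqrt a/(a-b)$ with probability $1-2e^{-(a-b)}$.

**Fact A.2 (Gaussian subspaces [C90]).** The span of $b$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^a$ has density
$$\pi_\Sigma=\det(\Sigma)^{-b/2}\det(U^\top\Sigma^{-1}U)^{-a/2}$$
relative to the uniform law, where $U$ is a frame spanning the subspace.

**Fact A.3 (Wishart self-similarity, cf. [BHSW20]).** Let $W=G^\top G$, where $G$ is standard Gaussian with $a$ rows. For a unit vector $v$, write $Wv=\alpha(v+s)$ with $s\perp v$. Then the following are independent:

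- $\alpha$, which is $\chi^2_a$;
- $\sqrt\alpha\,s$, which is standard Gaussian in $v^\perp$;
- $W'=W-\alpha(v+s)(v+s)^\top$, which is Wishart on $v^\perp$ with $a-1$ rows.

To see this, rotate $Gv$ onto the first axis.

**Fact A.4 (Bakry–Émery criterion, see [AGZ10]).** With the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$ and diameter at most $\pi\sqrt n$. If a probability density $e^\psi$ satisfies $\operatorname{Hess}\psi\preceq(n-2)/4-\lambda$ with $\lambda>0$, then under it
$$|\operatorname{Cov}(\varphi_1,\varphi_2)|\le\operatorname{Lip}(\varphi_1)\operatorname{Lip}(\varphi_2)/\lambda.$$

**Fact A.5 (Corners of Haar matrices).** If $m+k\le\sqrt n$, an $m\times k$ corner $Y$ of a Haar matrix in $O(n)$ is within $Cmk\,n^{-1/4}$ in TV of a matrix of independent $\mathcal N(0,1/n)$ entries.

*Proof.* The density of $Y$ is proportional to $\det(I-Y^\top Y)^{(n-m-k-1)/2}$ [E89]. On the set $\|Y\|_F^2\le n^{-3/4}$, the log-ratio of the two densities is constant up to $O(n^{-1/4})$. By Markov's inequality, the complement has probability at most $mk\,n^{-1/4}$ under either law. ∎

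## B Missing Proofs from Section 2

### B.1 Proof of Lemma 2.1

Let $s=\lfloor k/100\rfloor$. Let $G$ have $s$ independent rows with law $\mathcal N(0,I-(1-\eta^2)uu^\top)$, and let $P$ project onto its row space.

**Part 1.** With probability $1-e^{-ck}$, the singular values of $G$ lie in $[\sqrt k/2,2\sqrt k]$ and $\|Gu\|\le\eta\sqrt k/2$. Then $\|Pu\|\le\eta$.

If $u'$ is farther than $1/100$ from $\pm u$, its component orthogonal to $u$ has norm at least $1/200$. Hence $\Pr[\|Gu'\|\le2\gamma\sqrt k]\le(C\gamma)^s\le4^{-k}$ for small $\gamma$. A union bound over $\mathcal C$ finishes this part.

**Part 2.** We may assume that the algorithm is deterministic and makes $t$ queries. Let $\mathcal U_i$ be the span of the first $i$ queries and answers. It is invariant under $P$, so we may take the next query to be a unit vector orthogonal to it.

Let $\Pr_0$ be the law under which $P$ is a uniform projection of rank $s$, independent of $u$. By Fact A.2, the true law has density
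$$\eta^{-s}\big(1+(\eta^{-2}-1)\|Pu\|^2\big)^{-k/2}$$
relative to $\Pr_0$. Under $\Pr_0$, given $i$ answers, $P$ restricted to $\mathcal U_i^\perp$ is a uniform projection of rank $s-i$ in dimension $k-2i$.

Write the component of $u$ in $\mathcal U_i^\perp$ as $a_i\bar u$ with $\|\bar u\|=1$, so that $\|Pu\|\ge a_i\|P\bar u\|$. Define $\bar\eta$ by $\bar\eta^{-2}=1+(\eta^{-2}-1)a_i^2$, so that $\bar\eta\le\eta/a_i$. The likelihood ratio of the first $i$ answers is at most
$$\eta^{-s}\,\mathbb E_0\big(1+(\bar\eta^{-2}-1)\|P\bar u\|^2\big)^{-(k-2i)/2}=\eta^{-s}\bar\eta^{\,s-i}\le\eta^{-t}a_i^{-s}. \tag{2}$$
Here the expectation is conditional on those answers, and the equality holds because the density in Fact A.2 integrates to one.

Add the queries, the answers and finally the output to a growing span, one vector at a time. If the algorithm succeeds, then at one of these $2t+1$ steps the squared distance from $u$ to the span first drops to $3/4$ or less. Under $\Pr_0$ the span is independent of $u$. A $1/2$-net and Hoeffding's inequality bound the $\Pr_0$-probability of each such event by $\omega=5^{2t+1}e^{-k/32}$.

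If the step adds a query or the output, (2) bounds the true probability by $\eta^{-t}(4/3)^{s/2}\omega$.

If the step adds answer $i$, then on this event $a_i^2\ge\frac34(1-\beta)$. Under $\Pr_0$, the variable $\beta$ is a squared coordinate of a uniform unit vector in dimension at least $k/2$, so a beta integral gives $\mathbb E_0(1-\beta)^{-s}\le C$. By (2) and Cauchy–Schwarz, the true probability is at most $C\eta^{-t}(4/3)^{s/2}\sqrt\omega$.

The total is at most $C(2t+1)(5/\eta)^te^{k/600-k/64}\le e^{-ck}$. ∎

### B.2 Proof of Lemma 2.2

We first show that a product of mildly biased rotations is almost Haar, pointwise. For a smooth $\psi$ on $SO(n)$, let
$$[\psi]=\sup\Big|\partial_s\partial_t\,\psi(e^{s\Omega}Xe^{t\Omega'})\big|_{s=t=0}\Big|,$$
where the supremum is over $X$ and over skew-symmetric $\Omega,\Omega'$ of unit Frobenius norm. Taking $\Omega'=X^\top\Omega X$ shows that $[\psi]$ bounds the Hessian of $\psi$.

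**Lemma B.1.** Let $n\ge8$, and let $\nu_1,\dots,\nu_q$ be densities on $SO(n)$ with $[\log\nu_i]\le n/32$. Then $|\log(\nu_q*\dots*\nu_1)|\le n^24^{-q}$ everywhere.

*Proof.* Let $\nu,\nu'$ satisfy the hypothesis. By invariance of Haar measure,
$$(\nu*\nu')(e^{s\Omega}Xe^{t\Omega'})=\int\nu(e^{s\Omega}XY^\top)\,\nu'(Ye^{t\Omega'})\,dY.$$
The mixed derivative of the logarithm is therefore the covariance of $\partial_s\log\nu(e^{s\Omega}XY^\top)$ and $\partial_t\log\nu'(Ye^{t\Omega'})$, under the density proportional to $\nu(XY^\top)\nu'(Y)$.

As functions of $Y$, these have Lipschitz constants at most $[\log\nu]$ and $[\log\nu']$. Fact A.4 applies with $\lambda=n/8$ and gives $[\log(\nu*\nu')]\le[\log\nu']/4$.

By induction, the logarithm of the full convolution has Hessian at most $4^{1-q}n/32$ in norm. Expanding along geodesics from its maximum bounds its oscillation by $n^24^{-q}$. It vanishes somewhere, because a density averages to one. ∎

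**Step 1: cells.** A *cell* is a Euclidean space of dimension $2K+n$, a linear surjection $\Phi$ from it onto $\mathbb R^{2K}$, and a Wishart matrix $W=G^\top G$ on it with $K+n$ rows. Its *relation* is the $K$-dimensional subspace $\Lambda=\Phi\ker W$. Since $\ker W$ is uniform, $\Lambda$ has density $\pi_\Sigma$ with $\Sigma=\Phi\Phi^\top$.

Split $G=(G_1,G_2)$ along $(\ker\Phi)^\perp\oplus\ker\Phi$, and let $\Pi$ project onto the range of $G_2$. Then
$$W=G^\top\Pi G+\tilde G^\top\tilde G, \tag{3}$$
where $\tilde G$ is $(I-\Pi)G_1$ written in an orthonormal basis. It is a standard Gaussian $K\times2K$ matrix, independent of $(G_2,\Pi G_1)$.

For $x\in(\ker\Phi)^\perp$, the minimum of the form $W$ over $x+\ker\Phi$ is $\|\tilde Gx\|^2$, attained by adding $-G_2^+G_1x$. In particular, $\Lambda=\Phi\ker\tilde G$. Conditioning on $\Lambda$ thus amounts to rotating $\tilde G$ uniformly subject to having the prescribed kernel. This defines a conditional law for every $\Lambda$, weakly continuous in $\Lambda$.

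**Step 2: the form $h$.** Let $X_0=I$ and $X_p=M$, let $X_1,\dots,X_{p-1}$ be independent Haar rotations, and put $\Gamma_i=X_iX_{i-1}^\top$. Take $p$ cells with $n=\ell K$ and with $\Phi$ the projection onto the first $2K$ coordinates. Independently for each $i$, condition $W_i$ on its relation being the graph of $\Gamma_i$. Define
$$h(\zeta)=\frac1K\sum_{i=1}^p\omega_i^\top W_i\omega_i,\qquad \omega_i=(\xi_{i-1},\xi_i,\sqrt\ell\,y_i),\qquad \zeta=(\xi_0,\dots,\xi_p,y_1,\dots,y_p).$$

By Fact A.1, with probability $1-e^{-cK}$, every cell has $\|W_i\|\le C\ell K$ and $\|G_2^+G_1\|\le C\sqrt\ell$, and all singular values of $\tilde G$ are $\Theta(\sqrt K)$. Hence $\|H\|\le C\ell^2$ and
$$h(\zeta)\ge c\sum_i\|\xi_i-\Gamma_i\xi_{i-1}\|^2\ge\frac cp\|\xi_p-M\xi_0\|^2.$$
Taking $\xi_i=X_i\xi_0$ and the minimizing $y_i$ gives a zero of $h$ with $\|y_i\|\le C\|\xi_0\|$. This proves part 1.

For part 2, a product with $H$ is computed from one product with each $W_i$. We simulate the latter.

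**Step 3: one query to a cell.** Query a unit vector $v$, and use the notation of Fact A.3. Then
$$\ker W=\{y-\langle s,y\rangle v \mid y\in v^\perp,\ W'y=0\}.$$
So $v^\perp$, $W'$ and $\Phi'=\Phi(I-vs^\top)|_{v^\perp}$ form a cell with the same relation and with $n$ reduced by one. Later queries reduce to queries to this cell. Throughout, $n\ge\ell K-T\ge\ell K/2$.

Put $\hat v=\Sigma^{-1/2}\Phi v$ and $\hat s=\Sigma^{-1/2}\Phi s$. Multiplying out gives
$$\Sigma'=\Sigma^{1/2}(I+\Xi)\Sigma^{1/2},\qquad \Xi=-\hat v\hat s^\top-\hat s\hat v^\top+(\|s\|^2-1)\hat v\hat v^\top. \tag{4}$$

By Bayes' rule, given $\Lambda$, the answer has density $\pi_{\Sigma'}(\Lambda)/\pi_\Sigma(\Lambda)$ relative to its unconditional law. Given the answer as well, $W'$ has the law of the smaller cell conditioned on $\Lambda$.

By continuity, these two statements hold for every $\Lambda$ on the open set of answers with $\alpha>0$ and $\Phi'$ surjective. That set has full conditional probability. Indeed, outside it $Wv\perp\ker\Phi$, whereas the component of $Wv$ in $\ker\Phi$ is unaffected by the conditioning and is almost surely nonzero.

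For any fixed $e$ with $\|e\|\le1$ and any $\Lambda$, with conditional probability $1-Ce^{-cK/\ell}$ we have
$$\big|\|s\|^2-1\big|\le C/\ell,\qquad \|\hat s\|^2\le C/\ell,\qquad |\langle\hat s,e\rangle|\le C/\ell. \tag{5}$$
Without conditioning, this follows from Fact A.3 and Gaussian and $\chi^2$ tail bounds, since $\Sigma^{-1/2}\Phi$ has orthonormal rows. By (3), conditioning moves $Wv$ by at most $2\|\tilde G\|^2=O(K)$. As $\alpha=\Theta(\ell K)$, it moves $s$ by only $O(1/\ell)$.

**Step 4: threads.** A *thread* is a sequence $(a_0,\dots,a_p)$ with $a_i=X_ia_0$. We add some threads to the history, without showing them to the querier. Let $\mathcal F_i$ be the span of their entries at level $i$. We always take a new thread to be of unit length and orthogonal to the earlier ones.

For cell $i$, with current matrix $\Sigma_i$, let $\Lambda_i^0=\{(a,\Gamma_ia)\mid a\in\mathcal F_{i-1}\}$. Define a symmetric $E_i$ on $\mathcal R_i=\mathcal F_{i-1}^\perp\times\mathcal F_i^\perp$ by
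$$w^\top(I+E_i)w=\min_{\lambda\in\Lambda_i^0}(w+\lambda)^\top\Sigma_i^{-1}(w+\lambda).$$
The history determines $E_i$, and initially $E_i=0$.

Fix a small constant $\theta$. After each product with $H$, repeat the following *round* while some $\|E_i\|>\theta$. Take an eigenvector $(a,a')$ of $E_i$ whose eigenvalue exceeds $\theta$ in absolute value. Reveal at most two threads so that $a\in\mathcal F_{i-1}$ and $a'\in\mathcal F_i$.

We count the rounds using the potential $\sum_i\|E_i\|_F^2$.

*Effect of an answer.* Drop the index $i$. Before the answer, $\|E\|\le\theta$. Let $\mathcal N=\Sigma^{-1/2}\Lambda^0$, and let $J$ be $\Sigma^{-1/2}|_{\mathcal R}$ followed by the projection onto $\mathcal N^\perp$. Then $J^\top J=I+E$. Call the answer *good* if (5) holds with $e=JEJ^\top\hat v$.

For a good answer, $\Xi$ has rank at most two and norm $O(\ell^{-1/2})$. By (4), the new form at $w$ is the minimum of $y^\top(I+\Xi)^{-1}y$ over $y\in Jw+\mathcal N$. The Schur complement formula gives
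$$E^{\rm new}=E-J^\top\Xi J+E',$$
where $E'$ has rank at most four and norm $O(\|\Xi\|^2)=O(1/\ell)$. Therefore $\|E^{\rm new}\|\le2\theta$ for large $\ell$, and
$$\|E^{\rm new}\|_F^2=\|E\|_F^2+4\langle\hat s,e\rangle+O(1/\ell)\le\|E\|_F^2+C/\ell.$$

*Effect of a round.* In each cell, let $\mathcal L\subseteq\mathcal R$ be the span of the newly revealed pairs. It is orthogonal to the new space $\mathcal R'$. The new $I+E$ is obtained by compressing to $\mathcal R'\oplus\mathcal L$ and taking the Schur complement onto $\mathcal R'$.

A Schur complement is the inverse of a compression of the inverse. By interlacing, neither operation increases the $j$-th largest eigenvalue or decreases the $j$-th smallest. So no thread increases $\|E\|$ or $\|E\|_F$ in any cell.

In the cell that triggered the round, $\mathcal R'$ is orthogonal to the chosen eigenvector. Compressing $E$ to $\mathcal R'$ therefore lowers $\|E\|_F^2$ by at least $\theta^2$. The Schur correction has rank at most two and norm $O(\theta^2)$, so it restores only $O(\theta^3)$. Each round thus lowers the potential by at least $\theta^2/2$.

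As long as all answers are good, we conclude that $\|E_i\|\le2\theta$ at all times and that at most $CpT/\ell\le K/2$ threads are revealed.

**Step 5: the simulator.** Let $n'=K-\dim\mathcal F_0\ge K/2$. Using compatibly oriented bases of the spaces $\mathcal F_i^\perp$, regard the unrevealed parts of $X_i,\Gamma_i,M$ as elements $X_i',\Gamma_i',M'$ of $SO(n')$.

By the block determinant formula, $\pi_{\Sigma_i}(\operatorname{graph}\Gamma_i)$ is a factor determined by the history times the probability density
$$\nu_i(\Gamma_i')\propto\det(I+U^\top E_iU)^{-K},\qquad U=\tfrac1{\sqrt2}\begin{pmatrix}I\\ \Gamma_i'\end{pmatrix}.$$
The likelihood ratios of Step 3 telescope. Threads are adaptive products with the $X_i$ and their transposes, and these matrices are a priori independent and Haar for $0<i<p$. So, given the history, $(X_1',\dots,X_{p-1}')$ has density
$$\frac1{Z(M')}\prod_{i=1}^p\nu_i\big(X_i'X_{i-1}'^\top\big),\qquad Z=\nu_p*\dots*\nu_1. \tag{6}$$

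Along the curves that define $[\cdot]$, the first derivatives of $U^\top E_iU$ have Frobenius norm $O(\theta)$, and its mixed derivative has nuclear norm $O(\theta)$. Hence $[\log\nu_i]\le CK\theta\le n'/32$ for small $\theta$. By Lemma B.1,
$$\text{any convolution of at least } p/2 \text{ of the } \nu_i \text{ equals } 1\pm O(K^{-10}) \text{ everywhere.} \tag{7}$$

The simulator generates the history one item at a time. For each item it chooses any rotation consistent with the products with $M$ made so far, and samples from the conditional law that the item would have if $M$ were that rotation. It aborts on an answer that is not good. We check that each item has TV error $O(K^{-10})$.

- *The next $p$ answers.* By Step 3 and (6), their density is a factor not depending on $M'$, times $Z^{\rm new}(M')/Z(M')$. For good answers this ratio is $1\pm O(K^{-10})$ by (7). Bad answers have probability at most $Cpe^{-c\sqrt K}$ under any $M$.
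- *The endpoints of a thread through a given $a_i$.* Suppose $i\le p/2$. By (6) and (7), $X_i'$ is within $O(K^{-10})$ of the law $\nu_i*\dots*\nu_1$, which does not involve $M'$. The simulator samples $a_0=X_i^\top a_i$ and makes one query to obtain $a_p=Ma_0$. If $i>p/2$, the same argument applies to $M'X_i'^\top$, so it samples $a_p$ and queries $a_0=M^\top a_p$.
- *The rest of that thread.* Its conditional density is proportional to a factor determined by the extended history, times the new $Z$ evaluated at the new $M'$. The latter is $1\pm O(K^{-10})$ by (7).

There are $O(K^2)$ items, so the total error is $O(1/K)$. Each thread costs one product with $M$ or $M^\top$. ∎

### B.3 Proof of Lemma 2.3

We may assume $mk\le cK^{1/4}$, since otherwise the bound is trivial. Put $X=MB$ and $Y=V^\top X=V_0^\top B$.

Given $P$, the pair $(X,D)$ can be generated as follows. Draw $D$ uniformly. Draw independent uniform $k$-frames $X_+$ in the range of $D$ and $X_-$ in its kernel. Set
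$$X=X_+P+X_-(I-P). \tag{8}$$
Indeed, both descriptions give the invariant law on a single orbit of $O(K)$. Given $(P,X,D)$, the frame $B$ is uniform subject to $V_0^\top B=Y$.

**The input hides $P$.** Let $N_+=V^\top DV$ and $N_-=I-N_+$. Then $\mathbb E\|2N_\pm-I\|_F^2\le Cm^2/K$. Given $D$, the matrix $V^\top X_\pm$ is $N_\pm^{1/2}$ times a corner of a Haar matrix in $O(K/2)$.

Replace both corners by Gaussians using Fact A.5. In an eigenbasis of $P$, the columns of $Y$ become independent Gaussians with covariances $2N_\pm/K$. By Pinsker's inequality, replacing these covariances by $I/K$ costs $O(m\sqrt{k/K})$ on average.

Hence $(D,Y)$, and with it $(B,D)$, is within $CmkK^{-1/4}$ of a law that does not depend on $(u,P)$. At the same cost, we may assume that $N_\pm\succeq I/4$ and $\|Y\|\le1/2$.

**A product with $M$ costs $O(1)$ products with $P$.** Given $(B,D)$, draw $X_+$ and $X_-$ independently and uniformly subject to $V^\top X_\pm=Y$. Such frames exist because $Y^\top N_\pm^{-1}Y\preceq I$. This step does not use $P$.

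The frame (8) then has the correct law given $(P,B,D)$. To see this, note that $V^\top X=Y$ is equivalent to the two conditions $V^\top X_+P=YP$ and $V^\top X_-(I-P)=Y(I-P)$. The two summands in (8) are independent, and by rotation invariance each is uniform subject to its condition.

Given $X$ as well, $M$ is Haar subject to $MV_0=V$ and $M\bar B=\bar X$, where
$$\bar B=(B-V_0Y)(I-Y^\top Y)^{-1/2},\qquad \bar X=(X-VY)(I-Y^\top Y)^{-1/2}.$$
Sample the rest of $M$ on demand. The image of a new unit direction is a uniform unit vector orthogonal to $V$, to $\bar X$ and to all earlier images. Preimages are sampled symmetrically. Each product with $M$ or $M^\top$ then needs $O(1)$ products with $X$ or $X^\top$, and by (8) each of those needs one product with $P$.

Part 2 of Lemma 2.1 and a union bound over the $T$ outputs finish the proof. ∎

## C Missing Proofs from Section 3

### C.1 Proof of Lemma 3.3

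**Smoothness.** The $\chi_j$ have disjoint supports, because $\beta_i=1$ on the support of $\alpha_i$.

Their first three derivatives in $v$ are $O(1)$. Indeed, $\|\nabla\beta_i\|^2\le C\beta_i$, as for any nonnegative function with bounded Hessian. So $\sum_{i\ge j}\beta_i$ has bounded gradient wherever it is at most $1/2$. Its higher derivatives are block diagonal and hence bounded.

Each $q_j$ is a positive semidefinite form of norm $O(1)$, so $\sigma\circ q_j$ also has bounded derivatives. In the variables of $f_0$, the term $\chi_jR^4\sigma(q_j/R^4)$ therefore has the form $R^4\Psi(\cdot/R^2)$, where $\Psi$ has $O(1)$ derivatives up to order three. Its Hessian is $O(1)$ and its third derivative is $O(R^{-2})$.

The terms containing $g_j$ involve disjoint sets of variables. Their Hessians are $O(p^5/R^2)$ and their third derivatives are $O(p^5/R^3)$. All other terms are quadratic. This gives $L_0$ and $\rho_0$. Finally, $F(0)=1$ and $F\ge-12Np^5$ on $S$, which gives $\Delta_0$.

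Now fix a $\delta_0$-SOSP, and recall that $\delta_0=\Theta(p^{-16})$. Along any unconstrained unit direction $e$,
$$|\partial_ef_0|\le\delta_0/r_0+\tfrac12r_0\sup|\partial_e^2f_0|, \tag{9}$$
where the supremum is over the line through the point.

**Step 1: the equation for $w_j$.** In the directions of $w_j$, the second derivative of $f_0$ is $O(p^5/R^2)$. So (9) gives $\|\nabla_{w_j}F\|=O(p^{-4})$. Put $\lambda_j=\chi_j\sigma'(q_j/R^4)\in[0,1]$ and divide by $2\mu$:
$$\lambda_j(w_j-x)+\frac{w_j}{100}=p^8\big(2+\sigma(\langle u_j,v_j\rangle)\big)\nabla g_j+o(1). \tag{10}$$
Since $\nabla g_j=0$ when $\|w_j\|>2$, this implies $\|w_j\|\le\|x\|+2$ for every $j$.

**Step 2: $z$ is bounded.** Let $a=\|x^++x^-\|$. On $S$ we have $a\ge\|x\|$ and $a^2\ge\|x^+\|^2+\|x^-\|^2$. Using $\langle x,x-w_j\rangle\ge-2\|x\|$, we get
$$\langle z,\nabla_zF\rangle\ge2a^2-6a+2h+2\mu\|\zeta\|^2\ge2h+\mu\|z\|^2-9.$$
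Along the feasible segment $(1-\tau)z$, the second derivative in $\tau$ is at most $2h+C\|z\|^2$.

If $\mu\|z\|^2\ge18$, the step $\tau=\mu/\|z\|$ would decrease $F$ by at least $\mu^2(\|z\|/2-C)>\delta_0$. Hence $\|z\|^2\le18p^3$. It follows that $\|z\|\le r_0/2$ and that every $q_j$ is $O(p^3)$.

**Step 3: every switch is on or off.** In the directions of $v_j$, the second derivative of $f_0$ is now $O(p^5/R^4)$. So (9) gives $\|\nabla_{v_j}F\|=O(p^4)$. The terms containing some $\chi_i$ contribute $O(p^3)$ to this gradient. Dividing by $2p^5$,
$$v_j=\sigma'(\langle u_j,v_j\rangle)\,g_ju_j+o(1).$$
Thus $\|v_j\|\le2$, so $\sigma'=1$ and $v_j=g_ju_j+o(1)$. In particular, the factor $2+\sigma$ in (10) is at least $1$.

The left side of (10) is $O(p^{3/2})$, so $\nabla g_j=o(1)$. Since $\phi'<0$ on $(1,2)$, each $g_j$ is within $o(1)$ of $0$ or of $1$. Correspondingly, either $\alpha_j=\beta_j=0$ or $\alpha_j=\beta_j=1$.

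Let $j-1$ be the largest index with $\alpha_{j-1}=1$. If $j-1=N$, we are done. Otherwise $\chi_j=\lambda_j=1$ and $g_j=o(1)$, and we derive a contradiction.

**Step 4: $x$ solves puzzle $j$.** Let $z^\star$ consist of the positive and negative parts of $u_j$ and a zero of $h$ with $\xi_0=B_ju_j$ and squared norm $O(p)$. At $z^\star$ we have $b=h=0$ and $\|D_j\xi_p\|^2=\|P_ju_j\|^2\le\mu$. Since $\|z-z^\star\|\le r_0$, Definition 1.1 gives
$$b+h+q_j\le O(\mu p)+\mu\|u_j-w_j\|^2.$$
By Step 1 and (1), $\|w_j\|\le3+\sqrt{5b}$. Absorbing the resulting multiple of $\mu b$, we obtain $b+h+q_j=O(p^{-2})$. Consequently,
$$\|P_jx\|=\|D_jMB_jx\|\le\|\xi_0-B_jx\|+\|\xi_p-M\xi_0\|+\|D_j\xi_p\|=O(p^{-1/2}).$$
By (1) and Lemma 2.1, $\|x-u\|\le0.02$ for some $u\in\{\pm u_j\}$.

**Step 5: $w_j$ must follow $x$.** The move $(x^+,x^-,\zeta)\mapsto(x^-,x^+,-\zeta)$ is feasible, has length at most $r_0$, and changes $F$ by $4\mu\langle x,w_j\rangle$. Hence $\langle x,w_j\rangle\ge-o(1)$, and so $\|w_j+u\|>0.2$. Also $\|w_j-u\|>0.1$, because $g_j<1$.

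Let $e=(w_j-u)/\|w_j-u\|$. Then $\langle\nabla g_j,e\rangle\le0$, so the right side of (10) has inner product at most $o(1)$ with $e$. The left side has inner product
$$1.01\|w_j-u\|+\langle e,1.01u-x\rangle\ge0.101-0.03.$$
This is a contradiction. ∎

### C.2 Proof of Theorem 3.2

Rescale so that $\rho=r=\delta=1$ and $L=\kappa$. We describe an iteration that, with probability $1-\nu$, either decreases $f$ by a constant or correctly reports a $\delta$-SOSP. It uses $O((k+\log(d\kappa/\nu))\sqrt\kappa)$ queries. Running it $O(\Delta/\delta)$ times with $\nu=c\delta/\Delta$ proves the theorem.

**Hessian products.** Let $x$ be the current point and $g=\nabla f(x)$. We obtain Hessian–vector products by finite differences, always along unit vectors orthogonal to the earlier ones. We overwrite the components along earlier vectors with the values dictated by symmetry.

The answers are then exact products with a symmetric matrix $\hat H$ satisfying $\|\hat H-\nabla^2f(x)\|\le\omega$. A small enough difference step ensures $\omega\le c\nu/\sqrt d$. The model $m(s)=g^\top s+\frac12s^\top\hat Hs$ is within $1/6+\omega$ of $f(x+s)-f(x)$ on the unit ball.

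**The subspace.** Let $\Pi$ project onto $\ker A$, let $H_\perp=\Pi\hat H\Pi$, and let $a_1,\dots,a_k$ be the rows of $A$. Let $\mathcal K\subseteq\ker A$ be the sum of the following Krylov spaces of $H_\perp$:

- those of depth $C\sqrt\kappa$ started from $\Pi g,\Pi\hat Ha_1,\dots,\Pi\hat Ha_k$;
- the one of depth $C\sqrt\kappa\log(d\kappa/\nu)$ started from $\Pi\xi$, for a uniform unit vector $\xi$.

Within the query budget, we learn $\hat H$ on $\mathcal K+\operatorname{span}(a_i)$.

**Case 1: some unit $y\in\mathcal K$ has $y^\top\hat Hy\le-1/20$.** Both points $x\pm y/20$ are feasible. By Taylor's theorem, one of them decreases $f$ by at least $10^{-5}$.

**Case 2: there is no such $y$.** Let $e$ be a bottom unit eigenvector of the true Hessian compressed to $\ker A$. It is independent of $\xi$, so $|\langle\xi,e\rangle|\ge\nu/\sqrt d$ with probability $1-\nu$. We claim that $H_\perp\succeq-I/10$ on this event.

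Otherwise $e$ is within $O(\omega)$ of the span of the eigenvectors of $H_\perp$ with eigenvalues below $-0.09$. So $\Pi\xi$ has a component of norm at least $\nu/(2\sqrt d)$ in that span. The Chebyshev polynomial of the stated depth that is bounded by $1$ on $[-0.08,2\kappa]$ amplifies this component to norm at least $C\sqrt\kappa$. This produces a vector as in Case 1, which proves the claim.

Let $a+y^\star$ minimize $m$ over feasible steps of length at most $1$, with $a\in\operatorname{span}(a_i)$ and $y^\star\in\ker A$. Every step $a+y$ with $y\in\ker A$ and $\|y\|^2\le1-\|a\|^2$ is feasible. On this ball, $m(a+y)+\|y\|^2/20$ is convex and $O(\kappa)$-smooth.

Accelerated projected gradient descent from $y=0$ minimizes it to accuracy $1/20$ in $O(\sqrt\kappa)$ steps [BT09]. Its iterates lie in $\mathcal K$, because projection onto the ball is a rescaling and $\Pi(g+\hat Ha)$ is a combination of the starting vectors. Hence $\mathcal K+\operatorname{span}(a_i)$ contains a feasible step whose model value is within $1/10$ of the minimum.

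The algorithm minimizes $m$ over the feasible steps of length at most $1$ in this subspace. This is the subproblem treated in [AY22], and it needs no queries. If the value is at most $-1/2$, the step decreases $f$ by at least $1/4$. Otherwise every feasible step of length at most $1$ changes $f$ by at least $-0.6-1/6-\omega>-1$, so $x$ is a $\delta$-SOSP. ∎
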